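# The Size of Patient-Independent Relaxations for Simultaneous Fluence Weight and Aperture Optimization in VMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a patient-independent relaxation can describe the machinery constraints of the VMAT model of Akartunalı, Mak-Hau and Tran. The gap of a relaxation is its worst ratio to the true optimum over all linear functions of the beamlet fluences. Consider $m$ rows and $K$ control points. Let $\tau$ be the time a leaf needs to cross the field, measured in control points, and let $\kappa$ be the ratio of $\tau$ to the time the fluence weight needs to cross its range. We obtain three results. i. For every $\varepsilon>0$, gap $1+\varepsilon$ is attained by a linear program of size $2^{O(\min\{K,\tau/\varepsilon\})}$ times a polynomial. ii. If $\tau\ge10$ and $\varepsilon$ is at most a small constant times $\min\{1,\kappa\}$, every linear or semidefinite relaxation with this gap has size $2^{\Omega(\min\{m,K,\tau/\varepsilon\})}$. In this range the exponent is therefore optimal when there are enough rows. iii. With interleaf constraints, bounded $\kappa$, large $\tau$ and $m,K\ge\tau$, linear programs have a sharp threshold. Linear size suffices for gap $1+\kappa/2$, but gap $1+\theta\kappa/2$ requires size $2^{\tau^{\Omega(1)}}$ for each fixed $\theta<1$. The lower bounds use no complexity assumption.

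*Key words:* OR in medicine; Integer programming; Radiotherapy treatment planning; Extended formulations; Integrality gaps.

## 1. Introduction

In volumetric-modulated arc therapy (VMAT), a radiation source rotates around the patient while a multi-leaf collimator (MLC) shapes the beam. A treatment plan gives an aperture and a fluence weight for each control point. Neither can change quickly: the leaves have a top speed, and consecutive weights may differ only by a limited amount.

Akartunalı, Mak-Hau and Tran [1] optimize apertures and weights together in one mixed-integer program. They linearize the products of the two, add valid inequalities, find facets of subproblems, and compare three Lagrangian relaxations. This paper asks how far such strengthening can go. We allow any new variables and any inequalities valid for the machinery constraints, and we bound the size needed for a given accuracy.

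### 1.1 Earlier work on VMAT relaxations and formulation size

Craft and Bortfeld [9] bracket the optimum of an arc therapy model between a restricted model and a relaxed one. Papp and Unkelbach [15] obtain linear leaf constraints by restricting delivery to sliding windows. Tang, Earl and Yu [19] convert plans to a constant dose rate by changing the angular spacing. Work after [1] includes column generation [14] and branch-and-price [10]. We know of no published size lower bound that applies to all relaxations of a VMAT model.

The study of formulation size goes back to Yannakakis [20], and was extended to approximations in [4, 6]. Sinha [17] studies the trade-off between size and accuracy for matchings. We use three lower bounds from this literature, each stated where it is needed:

- the bound of Pelleriti and Pokutta [16] for stable sets, which builds on [11];
- the bound of Braun and Pokutta [5] for unique disjointness, which refines [7];
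- the bound of Kothari, Meka and Raghavendra [12] for maximum cut, which builds on [8].

### 1.2 Contributions of this paper

1. We determine the exponent of the trade-off between size and accuracy (Propositions 3.1 and 3.2). Suppose that $\tau\ge10$, that $\varepsilon$ is at most a small constant times $\min\{1,\kappa\}$, and that $m\ge\min\{K,\tau/\varepsilon\}$. Then the least size for gap $1+\varepsilon$ is $2^{\Theta(\min\{K,\tau/\varepsilon\})}$, up to a polynomial factor, for both linear and semidefinite relaxations.

2. If weight changes are unrestricted, $\tau\ge10$ and $m,K\ge\max\{\tau,\tau/\varepsilon\}$, then the exponent $\tau/\varepsilon$ is optimal for linear relaxations at every $\varepsilon>0$, including large $\varepsilon$ (Corollary 3.1).

3. We find the exact limit of small linear relaxations (Proposition 4.1). Suppose that interleaf constraints are present, $\kappa$ is fixed, $m,K\ge\tau$, and all dimensions are polynomial in $\tau$. As $\tau$ grows, the best gap at polynomial size tends to $1+\kappa/2$. The gap of the machinery relaxation of [1] tends to infinity in the same regime.

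The main new construction is in the third result. It uses the interleaf constraints to carry one binary choice through a long staircase of rows.

### 1.3 Organization of the Paper

Section 2 gives the model and two elementary bounds. Section 3 proves the trade-off, and Section 4 proves the threshold. Section 5 concludes, and one technical proof is placed in the appendix.

## 2. The Machinery Polytope and Its Relaxations

### 2.1 Notation and Problem Description

We scale the maximum fluence weight, called $\bar M$ in [1], to 1. Let:

- $m$, $n$ and $K$ be the numbers of rows, columns and control points;
- $\delta\in\{1,\dots,n\}$ be the largest leaf move between consecutive control points;
- $\Delta\in(0,1]$ be the largest weight change between consecutive control points;
- $\tau=n/\delta$ and $\kappa=\tau\Delta$;
- $p_i(k),q_i(k)\in\{0,\dots,n\}$ be the left and right leaf positions of row $i$ at control point $k$, so that column $j$ is open when $p_i(k)<j\le q_i(k)$; and
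- $z^k$ be the fluence weight at control point $k$.

The leaf pair $(\ell,r)$ of [1] is $(p,q+1)$. For the instances in Tables 6 and 7 of [1], $\kappa$ lies between $1$ and $10/3$.

A *plan* satisfies the machinery constraints of [1], which in this notation are

$$p_i(k)\le q_{i'}(k)\qquad(|i-i'|\le1),\tag{1}$$
$$|p_i(k+1)-p_i(k)|\le\delta,\qquad |q_i(k+1)-q_i(k)|\le\delta,\tag{2}$$
$$0\le z^k\le1,\qquad |z^{k+1}-z^k|\le\Delta.\tag{3}$$

The cases $i\ne i'$ of (1) are the *interleaf constraints*. The *fluence* $f^k_{ij}$ equals $z^k$ if beamlet $(i,j)$ is open at $k$, and 0 otherwise. Let $P$ be the convex hull of the fluence vectors of all plans. It is a polytope containing 0.

**Definition 2.1** *A linear relaxation of size $s$ is a set $Q\supseteq P$ that is the projection of a polyhedron given by $s$ inequalities and any number of equations. A semidefinite relaxation of size $s$ uses instead a linear matrix inequality of order $s$. The gap of $Q$ is the least $\rho$ with $Q\subseteq\rho P$.*

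Equivalently, the gap is the least $\rho$ such that $\sup_Q c\cdot f\le\rho\max_P c\cdot f$ for all $c$. Objectives with both signs arise when dose limits are dualized.

The gap also measures how well $Q$ detects infeasible prescriptions. Suppose that $\hat f\in Q$ and $c\cdot\hat f>\rho\max_Pc\cdot f$. Write $c=D_t-D_o$ with positive dose vectors for one target voxel and one organ voxel. Then $Q$ accepts the prescription $D_t\cdot f\ge D_t\cdot\hat f$, $D_o\cdot f\le D_o\cdot\hat f$, although no point of $\rho P$ meets it.

We will use two simple facts. First, in any plan, any row $i$ and any set $J^\circ$ of columns satisfy

$$\Big|\sum_{j\in J^\circ}(f^k_{ij}-f^{k+1}_{ij})\Big|\le|J^\circ|\Delta+2\delta.\tag{4}$$

Second, let $\psi(f)$ be the total fluence in some set of beamlets. If $c\cdot f\le v$ for all plans with $\psi(f)=0$, then

$$c\cdot f-\Lambda\psi(f)\le v\quad\text{on }P\text{, for all large }\Lambda.\tag{5}$$

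Indeed, $P$ has finitely many vertices, and each is the fluence of a plan.

### 2.2 The Existing Formulation

**Proposition 2.1** *Let $K\ge2$. Take the LP relaxation of the machinery and linearization constraints of [1]. Add every inequality valid for all plans that involves only the leaf variables, or only one control point. The gap is at least $\tau/(2\kappa+4)$.*

*Proof.* Set $z\equiv1/2$, and let the leaf variables be the average of the stationary apertures $(0,n)$ and $(0,0)$. Set $f^1\equiv1/2$ and $f^k\equiv0$ for $k>1$.

At $k=1$ this point is the average of "open with weight 1" and "closed with weight 0". At every other $k$ it is the average of "open with weight 0" and "closed with weight 1". It therefore satisfies all the listed inequalities. The function $\sum_j(f^1_{1j}-f^2_{1j})$ has value $n/2$ at this point, and is at most $n\Delta+2\delta$ on $P$ by (4). □

This covers inequalities (20)–(23) of [1] in their patient-independent form, with coefficient $\bar M$.

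### 2.3 A Relaxation of Linear Size

We use cumulative leaf variables in the style of [13]. Let $a_{ijk}$ and $b_{ijk}$ indicate $p_i(k)\ge j$ and $q_i(k)\ge j$. For $x\in\{a,b\}$ and all indices in range, (1) and (2) become

$$0\le x\le1,\quad x_{i,j+1,k}\le x_{ijk},\quad x_{i,j+\delta,k\pm1}\le x_{ijk},\quad a_{ijk}\le b_{i'jk}\ \ (|i-i'|\le1).\tag{6}$$

This system defines an order polytope $\mathcal O$, which is integral [18]. The fluence is $f^k_{ij}=z^k(b_{ijk}-a_{ijk})$.

**Proposition 2.2** *There is a linear relaxation of size $O(mnK)$ with gap at most $1+\kappa/2$.*

*Proof.* The set $P_1=\{b-a:(a,b)\in\mathcal O\}$ lies in $P$, by taking $z\equiv1$. We show that $P\subseteq(1+\kappa/2)P_1$. Given a plan, put

$$\tilde x_{ijk}=z^k\left(x_{ijk}-\tfrac12\right)+\tfrac12+\frac{(n-j)\Delta}{2\delta},\qquad x\in\{a,b\}.$$

Then $0\le\tilde x\le1+\kappa/2$ and $\tilde b-\tilde a=f$. The order constraints within one control point are preserved. Also,

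$$\tilde x_{i,j+\delta,k\pm1}-\tilde x_{ijk}\le(z^{k\pm1}-z^k)\left(x_{ijk}-\tfrac12\right)-\Delta/2\le0.$$

Hence $(\tilde a,\tilde b)\in(1+\kappa/2)\mathcal O$. □

## 3. Polyhedral Analysis: Size versus Accuracy

All results in this section hold with or without the interleaf constraints.

### 3.1 An Upper Bound

The next proof combines Baker's shifting technique [2] with a sliding-window sweep.

**Proposition 3.1** *For every $\varepsilon>0$ there is a linear relaxation with gap at most $1+\varepsilon$ and size $O(mn^2K^3\,2^{C\min\{K,\tau/\varepsilon\}})$, where $C$ is an absolute constant.*

*Proof.* For fixed leaves, $f$ is linear in $z$, so only vertices of (3) matter. There are at most $9^K$ of them, and each gives a linear image of $\mathcal O$. Balas' formulation for a union of polytopes [3] thus describes $P$ exactly with size $O(mnK9^K)$. It remains to obtain the exponent $\tau/\varepsilon$.

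*Step 1: plans with resets.* Fix an integer $H$. For a position $u$ and a residue $r$, call the control points $k\equiv r\pmod H$ *resets*. Let $P_{u,r}$ be the hull of the fluences of plans whose leaves all stand at $u$ at every reset. The resets cut $[1,K]$ into at most $K$ segments with shared endpoints, each with at most $H+1$ control points.

At a vertex of (3), each maximal run of weights joined by tight difference constraints contains a weight 0 or 1. Otherwise the run could be shifted in both directions. So all vertex weights belong to a fixed set of at most $2K$ values. Moreover, the restriction of a vertex to a segment is determined by its two end values and by the constraints that are tight in the segment. Each segment therefore has at most $4K^29^{H+1}$ weight patterns.

Form a layered network whose nodes are pairs (segment endpoint, weight) and whose arcs are these patterns. Send a unit flow $\lambda$ through it. For each arc $e$, choose a point of $\lambda_e\mathcal O_e$, where $\mathcal O_e$ is the polytope (6) for that segment with the resets imposed. Multiply its vector $b-a$ by the pattern of $e$, and sum over all arcs.

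Each $\mathcal O_e$ is a face of an integral polytope. Leaf trajectories of adjacent segments agree at their common reset, where the fluence is zero. Decomposing $\lambda$ into paths therefore shows that this system projects onto $P_{u,r}$. By [3], the polytope $P'=\operatorname{conv}\bigcup_{u,r}P_{u,r}\subseteq P$ has a formulation of size $O(mn^2K^3)\,2^{O(H)}$.

*Step 2: averaging.* Choose positive integers $g$ and $L$, and put $d=\lceil\tau/g\rceil$ and $H=L+2d$. Divide the columns into $g$ strips $(u,u+w]$, each with $0\le w\le\delta d$. For one strip, let $\chi(k)=\min\{w,\max\{0,\delta k\}\}$, and define for $0\le k\le H$

$$s^+(k)=u+\chi(k)-\chi(k-L-d),\qquad s^-(k)=u+\chi(k-L)-\chi(k-L-d).$$

Extend both functions with period $H$. They move by at most $\delta$ per step and equal $u$ at multiples of $H$. Each column of the strip lies in $(s^-(k),s^+(k)]$ for exactly $L$ values of $k$ per period.

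Take any plan and any time shift of $s^\pm$. Replace each leaf position $x$ at $k$ by $\min\{\max\{x,s^-(k)\},s^+(k)\}$. This preserves (1) and (2), and keeps exactly the fluence inside $(s^-(k),s^+(k)]$. The new fluence lies in $P'$. Averaging over the $g$ strips and $H$ shifts gives $\frac{L}{gH}f\in P'$.

Thus $\frac{gH}{L}P'$ is a relaxation with gap at most $gH/L$. For $\varepsilon\le3$, take $g=1$ and $L=\lceil2d/\varepsilon\rceil$. For $\varepsilon>3$, take $g=\lfloor(1+\varepsilon)/2\rfloor$ and $L=2d$. In both cases $gH/L\le1+\varepsilon$ and $H=O(1+\tau/\varepsilon)$. □

### 3.2 A Matching Lower Bound

For a vertex set $W$ of a graph, let $\alpha(W)$ be the largest size of a stable subset of $W$.

**Theorem A** (Pelleriti and Pokutta [16, Main Theorem 4, with factor 2]) *There are constants $D$ and $c_1>0$ such that, for all large $N$, some graph on $N$ vertices with maximum degree at most $D$ has the following property. Suppose that a polyhedron or spectrahedron contains a point $p_S$ for each stable set $S$. Suppose also that for each vertex set $W$, some affine function equals $|S\cap W|$ at every $p_S$ and is at most $2\alpha(W)$ on the whole set. Then the size is at least $2^{c_1N}$.*

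**Proposition 3.2** *There is an absolute constant $c>0$ such that, if $\tau\ge10$ and $0<\varepsilon\le c\min\{1,\kappa\}$, then every linear or semidefinite relaxation with gap at most $1+\varepsilon$ has size at least $2^{c\min\{m,K,\tau/\varepsilon\}-1}$.*

*Proof.* Put $\mu=\min\{1,\kappa\}$, $c_0=1/(19(D+1)^3)$ and $N=\lfloor\min\{m,K/3,c_0\tau/\varepsilon\}\rfloor$. We take $c\le c_0$. For small enough $c$ the claim is trivial unless $N$ is large, so we may use the graph of Theorem A.

Vertex $v$ receives row $v$ and the control points $3v-2$, $3v-1$, $3v$. We call $3v-2$ its *anchor*. A row is *wide* at a control point if its leaves are at $(0,n)$, *narrow* if they are at $(0,1)$, and *loose* otherwise.

Let $J^\circ=\{j:1+2\delta<j\le n-2\delta\}$, so that $|J^\circ|\ge n/2$. Fix a row $v$ and omit its index. For each vertex $u$, define the affine functions

$$d_u=2-\left(2f_1^{3u-2}-f_2^{3u-2}+f_n^{3u-2}\right),$$
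$$Y_u=\frac12\Big(f_n^{3u-2}+\frac1{|J^\circ|\Delta}\sum_{j\in J^\circ}(f_j^{3u-1}-f_j^{3u})\Big).$$

For a plan, put $x_u=\frac12\big(1+(z^{3u-1}-z^{3u})/\Delta\big)\in[0,1]$. By (2) and (4), the state of the row at the anchor of $u$ gives the following values.

| State | $d_u$ | $Y_u$ |
|---|---|---|
| wide | $2(1-z^{3u-2})$ | $x_u-d_u/4\in[-1,1]$ |
| narrow | $2(1-z^{3u-2})$ | $0$ |
| loose | at least $1$ | absolute value at most $1+2/\kappa\le3/\mu$ |

Let $N[v]$ be the closed neighbourhood of $v$, and define

$$\Phi_v=Y_v-\sum_{u\sim v}Y_u-\frac{3(D+1)}{\mu}\sum_{u\in N[v]}d_u-\frac{6(D+1)}{\tau}\sum_{u=1}^Nd_u.$$

We claim that every plan satisfies $\Phi_v\le(x_v-\sum_{u\sim v}x_u)^+$. Consider the states of row $v$ at the anchors of $N[v]$.

*Case 1: some state is loose.* The $Y$-terms total at most $3(D+1)/\mu$, and the first penalty is at least this large.

*Case 2: all are narrow.* The $Y$-terms vanish.

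*Case 3: all are wide.* The $Y$-terms total at most $x_v-\sum_{u\sim v}x_u+\sum_{u\sim v}d_u/4$. The first penalty absorbs the last sum.

*Case 4: both wide and narrow occur, and none is loose.* The $Y$-terms total at most $D+1$. The right leaf travels between positions 1 and $n$, and moves at most $3\delta$ between consecutive anchors. So the row is loose at no fewer than $(n-1)/(3\delta)-1\ge\tau/6$ anchors. The second penalty is then at least $D+1$.

This proves the claim. Put $\Phi_W=\sum_{v\in W}\Phi_v$. The function $\sum_{v\in W}(x_v-\sum_{u\sim v}x_u)^+$ is convex, so it attains its maximum over $[0,1]^N$ at a binary vector. There it counts a stable subset of $W$. Hence $\Phi_W\le\alpha(W)$ on $P$.

For a stable set $S$, keep the rows of $S$ wide and all other rows narrow. Set $(z^{3u-1},z^{3u})=(1,1-\Delta)$ for $u\in S$ and $(1-\Delta,1)$ for $u\notin S$, with all other weights 1. This is a plan, and it has $\Phi_W=|S\cap W|$ for every $W$.

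Finally, $\Phi_W$ is a linear function minus a constant $C_W$. Since $|W|\le(D+1)\alpha(W)$,

$$C_W\le(D+1)^3(12N/\tau+6/\mu)\,\alpha(W).$$

On $(1+\varepsilon)P$ we therefore have $\Phi_W\le\alpha(W)+\varepsilon(\alpha(W)+C_W)\le2\alpha(W)$. Theorem A applies. □

### 3.3 The Case of Large Gaps

**Theorem B** (Braun and Pokutta [5]) *Let $\rho\ge1$. Suppose that a nonnegative matrix indexed by pairs $U,S\subseteq\{1,\dots,N\}$ has entry $\rho$ when $U\cap S=\emptyset$ and entry $\rho-1$ when $|U\cap S|=1$. Then its nonnegative rank is at least $2^{N/(8\rho)}$.*

We adapt the clique encoding of [4], using the leaf speed to enforce the exclusions.

**Proposition 3.3** *Every linear relaxation with gap $\rho$ has size at least $2^{N/(56\rho)}-1$, where $N=\lfloor\min\{m,K/2,\kappa\}\rfloor$.*

*Proof.* For $U\subseteq\{1,\dots,N\}$, let $c_U\cdot f=\frac1{n\Delta}\sum_{i\in U}\sum_jf^{2i}_{ij}$. Let $\psi_U$ be the sum, over rows $i\in U$, of the fluence of row $i$ at the odd control points and at the control points $2i'$ with $i'\in U\setminus\{i\}$.

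Consider a plan with $\psi_U=0$. Only rows $i\in U$ with $z^{2i}>0$ contribute to $c_U\cdot f$. If $z^{2i-1}>0$, then row $i$ is closed at $2i-1$, so it contributes at most $2/\kappa$. Otherwise $z^{2i}\le\Delta$, and the row contributes at most its width at $2i$ divided by $n$.

If $i'$ is the previous element of $U$ with $z^{2i'}>0$, then row $i$ is closed at $2i'$, so this width is at most $4\delta(i-i')$. At most one contributing row has no such predecessor. In total,

$$c_U\cdot f\le2N/\kappa+1+4N/\tau\le7.$$

By (5), the inequality $c_U\cdot f-\Lambda\psi_U(f)\le7\rho$ is valid for the relaxation when $\Lambda$ is large.

For $S\subseteq\{1,\dots,N\}$, put the rows of $S$ at $(0,n)$ and the others at $(0,0)$. Set $z^{2i}=\Delta$ for $i\in S$, with all other weights 0. When $|U\cap S|\le1$, the slack of this plan in the inequality for $U$ is $7\rho-|U\cap S|$. By the factorization theorem [20, 4], the slack matrix has nonnegative rank at most the size plus one. Theorem B completes the proof. □

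**Corollary 3.1** *Let $\Delta=1$, $\tau\ge10$, $\varepsilon>0$ and $m,K\ge\max\{\tau,\tau/\varepsilon\}$. The least size $s$ of a linear relaxation with gap at most $1+\varepsilon$ satisfies*

$$\Omega(\tau/\varepsilon)-1\le\log_2s\le O(\tau/\varepsilon+\log(mnK)).$$

*Proof.* Here $\kappa=\tau$. Use Proposition 3.2 for $\varepsilon\le c$, Proposition 3.3 for $\varepsilon>c$, and Proposition 3.1 for the upper bound. □

## 4. The Threshold for Linear Relaxations

We now show that the constant in Proposition 2.2 is best possible.

**Proposition 4.1** *Fix $\kappa_0>0$ and $\theta\in(0,1)$. There are $\gamma>0$ and $\tau_0$ with the following property. If the interleaf constraints are present, $\kappa\le\kappa_0$, $\tau\ge\tau_0$ and $m,K\ge\tau$, then every linear relaxation with gap at most $1+\theta\kappa/2$ has size at least $2^{\tau^\gamma}$.*

### 4.1 A Staircase of Rows

Fix integers $h\ge1$ and $T\le K$. A *route* is a sequence of control points $k_0,\dots,k_R\in[1,T]$ with $|k_i-k_{i-1}|\le h$, and with $k_{i'}\ge k_i-h$ whenever $i'\ge i$. Put $k_{-1}=k_0$ and $j_i=1+i(\delta h+1)$, and assume $j_R<n$. Define

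$$e_i(k)=\begin{cases}j_i+\delta(k-k_i)&\text{for odd }i,\\ j_i-\delta(k-k_i)&\text{for even }i.\end{cases}$$

The *staircase* of the route uses consecutive rows numbered $0,\dots,R$. For $i\ge1$, the *lane* of row $i$ consists of the pairs $(j,k)$ with $e_{i-2}(k)<j\le e_i(k)$. Thus odd lanes move right at full leaf speed, and even lanes move left. The lane of row 0 contains every pair except $(j_0+1,k_0)$.

A plan *respects the lanes* if its fluence is zero outside them. This does not restrict the leaves at control points of weight zero.

The objective of the staircase is

$$\varphi(f)=\sum_{i=0}^Rf^{k_i}_{i,j_i}-\sum_{i=1}^Rf^{k_{i-1}}_{i,\,j_{i-1}+1}.$$

Write $z_i=z^{k_i}$ and $d_i=z_i-z_{i-1}$. Let $\Gamma(z)$ be the largest value of $|d_i+d_{i+2}+\dots+d_{i'}|$ over indices $1\le i\le i'\le R$ of equal parity.

**Proposition 4.2** *Every staircase has the following properties.*

*(a) For each parity there are leaf trajectories that respect the lanes and give, for all weights $z$, the value $\varphi=z_0+\sum d_i$, where the sum is over the indices $i\ge1$ of that parity.*

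*(b) Suppose that each interval of length $4h$ contains $k_i$ for at most $\nu$ indices $i$. Then every plan that respects the lanes satisfies*

$$\varphi\le1+2\Gamma(z)+h\Delta\,(2\nu+4T/h+4).$$

*Proof of (a).* For $i\ge1$, put the leaves of row $i$ at $(e_{i-2},e_i)$ if $i$ has the chosen parity, and at $(e_{i-1},e_{i-1})$ otherwise. Put $p_0=0$ and $q_0(k)=j_0\pm\delta(k-k_0)$, with the plus sign for odd parity. Truncate all positions to $[0,n]$.

We have $e_{i-2}<e_i$, $p_1\le q_0$, and $p_{i+1}=q_i$ for $i\ge1$. So (1) holds, and (2) is clear. Both beamlets of row $i\ge1$ that occur in $\varphi$ lie in its lane, because

$$e_{i-2}(k_i)<j_i=e_i(k_i),\qquad e_{i-2}(k_{i-1})<j_{i-1}+1\le e_i(k_{i-1}).$$

Hence a row of the chosen parity contributes $d_i$, a row of the other parity contributes 0, and row 0 contributes $z_0$. □

Part (b) is proved in the appendix. Its content is that the rows cannot choose independently which increments $d_i$ to collect.

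### 4.2 The Reduction

**Theorem C** (Kothari, Meka and Raghavendra [12, Corollary 1.3]) *For every $\eta>0$ there is $\gamma'>0$ such that the following holds for all large $N$. For every linear relaxation of the cut polytope on $N$ vertices with size below $2^{N^{\gamma'}}$, some graph with at least one edge has relaxed cut value at least $2-\eta$ times its maximum cut.*

*Proof of Proposition 4.1.* Choose $\xi\in(0,1/3)$ so small that

$$(1-3\xi)/2>\theta/2+13\xi(1+\kappa_0/2).\tag{7}$$

Put $b=\lceil\xi^{-2}\rceil$. Choose an integer $\ell$ with $3(3/4)^{2\ell}\le\xi^2/2$, and put $\eta=\xi^2/(4\ell)$. These are constants. Let

$$N=\lfloor\tau^{1/(4b+4)}\rfloor,\quad h=\lceil\sqrt\tau\rceil,\quad L=\Big\lfloor\frac{(1-\xi)\tau}{2bh}\Big\rfloor,\quad T=2h(bN+1).$$

Asymptotic notation refers to $\tau\to\infty$, uniformly in the other machine parameters. We have $Nh\Delta=o(\kappa)$, and

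$$A:=bLh\Delta=(1-\xi-o(1))\kappa/2.$$

*Step 1: the staircases.* For $\beta\in\{1,\dots,b\}$ and $v\in\{1,\dots,N\}$, put $t_{\beta v}=2h((\beta-1)N+v)$. For a signed tuple $\omega=((\sigma_1,v_1),\dots,(\sigma_b,v_b))$ with $\sigma_\beta=\pm1$, define a route that starts at $k_0=h$. For $\beta=1,\dots,b$ in turn, the route:

1. advances in steps of $h$ to $t_{\beta v_\beta}$;
2. waits one step if necessary, so that its next step has odd index exactly when $\sigma_\beta=1$;
3. makes $L$ round trips between $t_{\beta v_\beta}$ and $t_{\beta v_\beta}+h$.

Only $O(N)$ steps lie outside the round trips. Hence $j_R\le(1-\xi+o(1))n<n$. An interval of length $4h$ meets at most three groups of round trips, so we may take $\nu=6L+O(N)$.

Build one staircase for each pair $(u,\omega)$ with $u\in\{1,\dots,N\}$, and call its objective $\varphi_{u,\omega}$. Separate consecutive staircases by a spare row. There are $N(2N)^b=O(\tau^{1/4})$ staircases, each with $O(\sqrt\tau)$ rows, and $T=o(\tau)$. So they fit in the machine. Let $\psi$ be the total fluence of the staircase rows outside their lanes.

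For any plan, put $s_{\beta v}=(z^{t_{\beta v}+h}-z^{t_{\beta v}})/(h\Delta)\in[-1,1]$. In the $\beta$th group of round trips, odd steps have $d_i=h\Delta\,\sigma_\beta s_{\beta v_\beta}$, and even steps have the opposite value. Define

$$Z_\omega=\max_{\beta'\le b}\Big|\sum_{\beta\le\beta'}\sigma_\beta s_{\beta v_\beta}\Big|.$$

A sum over an interval is a difference of two prefix sums, so $\Gamma\le2AZ_\omega/b+o(\kappa)$. By Proposition 4.2(b), every plan with $\psi=0$ satisfies

$$\varphi_{u,\omega}\le1+\kappa\,\big(2Z_\omega/b+6/b+o(1)\big).\tag{8}$$

*Step 2: a plan for each cut.* Let $x\in\{\pm1\}^N$. At each control point $t_{\beta v}+h$, set the weight to $1-h\Delta+h\Delta x_v$. At all other multiples of $h$, including 0, set it to $1-h\Delta$, and interpolate linearly. This satisfies (3) for large $\tau$.

In staircase $(u,\omega)$, use the odd trajectories of Proposition 4.2(a) if $x_u=1$, and the even ones if $x_u=-1$. Keep all other rows at $(0,n)$, which is compatible with any neighbouring row. Call the resulting fluence $f(x)$.

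Each coordinate of $f(x)$ is a polynomial of degree at most two in $x$. Hence $\frac12(f(x)+f(-x))=F(xx^{\mathsf T})$ for an affine map $F$ on the symmetric matrices with unit diagonal. The matrices $xx^{\mathsf T}$ span this space affinely, so $\psi\circ F=0$.

By Proposition 4.2(a),

$$\varphi_{u,\omega}(f(x))=1-h\Delta+\tfrac12\sum_id_i\big(1-(-1)^ix_u\big),$$

and each $d_i$ is 0 or $\pm h\Delta x_v$ for some $v$. We take the part that is even in $x$. For every $X$ with entries in $[-1,1]$, this gives

$$\varphi_{u,\omega}(F(X))\ge1+\frac Ab\sum_{\beta}\sigma_\beta X_{uv_\beta}-o(\kappa).\tag{9}$$

*Step 3: a relaxation of the cut polytope.* Let $Q$ be a linear relaxation of $P$ with size below $2^{N^{\gamma'}}-4N^3$. Let $Q'$ be the set of symmetric $X$ with unit diagonal such that $F(X)\in Q$ and

$$1-\sigma\sigma'X_{uw}\le(1-\sigma X_{uv})+(1-\sigma'X_{vw})\tag{10}$$

for all vertices $u,v,w$ and signs $\sigma,\sigma'$. The case $w=u$ gives $|X_{uv}|\le1$. The set $Q'$ contains every $xx^{\mathsf T}$, so it relaxes the cut polytope in the coordinates $(1-X_{uv})/2$.

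Apply Theorem C to $Q'$. A relaxed cut has at most all the edges, and a maximum cut has at least half of them. We thus obtain a graph and a point $X\in Q'$ such that, averaging over its edges $uv$,

$$\mathbb E\,X_{uv}\le-1+\eta,\qquad \mathbb E\,y_uy_v\ge-\eta\quad\text{for all }y\in[-1,1]^N.\tag{11}$$

The second inequality extends from sign vectors to the cube by multilinearity.

*Step 4: a signed random walk.* Choose a vertex $u$ with probability proportional to its degree. Start at $u$ with sign $+1$ and take $\ell$ steps. In each step, stay put with probability $1/2$; otherwise move to a uniformly random neighbour and flip the sign. Let $(\sigma,v)$ be the final sign and vertex. The walk is stationary, so summing (10) along it and using (11) gives

$$\mathbb E\,\sigma X_{uv}\ge1-\ell\eta/2\ge1-\xi.\tag{12}$$

Let $M$ be the random walk matrix of the graph. It is self-adjoint for the inner product given by the degree distribution. For $s\in[-1,1]^N$, the conditional means $y_u=\mathbb E[\sigma s_v\mid u]$ form the vector $y=((I-M)/2)^\ell s$, whose entries lie in $[-1,1]$.

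Each eigenvalue $\lambda$ of $M$ satisfies $(1+2\lambda)((1-\lambda)/2)^{2\ell}\le3(3/4)^{2\ell}$, as one sees by treating $\lambda\le-1/2$ and $\lambda>-1/2$ separately. Therefore $\|y\|^2+2\langle y,My\rangle\le\xi^2/2$. With (11), this gives

$$\mathbb E\,|y_u|\le\|y\|\le\xi.\tag{13}$$

*Step 5: the gap.* Choose $u$ as above, and let $\omega$ consist of $b$ independent outcomes of the walk from $u$. Consider the objective $\mathbb E\,\varphi_{u,\omega}-\Lambda\psi$. By (9) and (12), its value at $F(X)\in Q$ is at least $1+(1-3\xi)\kappa/2$ for large $\tau$.

Now fix a plan with $\psi=0$. Given $u$, the terms $\sigma_\beta s_{\beta v_\beta}$ are independent and have variance at most 1. By (13), their conditional means contribute at most $b\xi$ to $\mathbb E Z_\omega$. By Doob's maximal inequality, the centred terms contribute at most $2\sqrt b\le2b\xi$. So (8) gives $\mathbb E\,\varphi_{u,\omega}\le1+13\xi\kappa$ for large $\tau$.

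By (5), the same bound holds for our objective on all of $P$ when $\Lambda$ is large. By (7), the gap of $Q$ is therefore at least

$$\frac{1+(1-3\xi)\kappa/2}{1+13\xi\kappa}>1+\theta\kappa/2.$$

The proposition follows for any positive $\gamma<\gamma'/(4b+4)$. □

## 5. Conclusions

The machinery relaxation of [1] can be improved from a gap of at least $\tau/(2\kappa+4)$ to $1+\kappa/2$ at linear size. Under the assumptions of Proposition 4.1, removing any fixed fraction of the remaining excess $\kappa/2$ requires a linear program of stretched-exponential size. At the accuracies covered by Proposition 3.2, and with enough rows and control points, the necessary and sufficient exponent is $\tau/\varepsilon$. Semidefinite programming does not reduce it.

These are asymptotic worst-case results, and their constants give no useful numerical bound at clinical sizes. They do not cover cuts derived from a particular patient's data, and our objectives do not come from a physical dose model. We leave open the exact threshold for semidefinite relaxations, and the exact threshold for collimators that allow interdigitation.

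## APPENDIX

### Detailed Technical Results

*Proof of Proposition 4.2(b).* Fix a plan that respects the lanes. For $1\le i\le R$, let $w_i$ indicate $q_i(k_i)\ge j_i$. For $0\le i<R$, let $u_i$ indicate $p_{i+1}(k_i)\ge j_i+1$, and put $u_R=0$. Let $g_i=(1-u_i)z_i$.

*Step 1: a telescoping bound.* Suppose that $u_i=1$ and $z_i>0$. By (1), $q_i(k_i)\ge j_i+1$. The pair $(j_i+1,k_i)$ is outside lane $i$, so $p_i(k_i)\ge j_i+1$ as well. Two consequences follow:

- beamlet $(i,j_i)$ is closed at $k_i$;
- if $i\ge1$, then $u_{i-1}=1$, by (2).

By the first consequence, the positive term of row $i$ in $\varphi$ is at most $w_ig_i$, and at most $g_0$ for row 0. If $w_i=1$ and $u_{i-1}=0$, then $p_i(k_{i-1})<j_{i-1}+1\le q_i(k_{i-1})$. So the subtracted term of row $i$ is at least $w_ig_{i-1}$. Hence

$$\varphi\le g_0+\sum_{i=1}^Rw_i(g_i-g_{i-1})=g_R+\sum_{i:\,w_i=0}(g_{i-1}-g_i).\tag{14}$$

Here $g_R\le1$, and each term of the last sum is at most $h\Delta$. Indeed, if $g_{i-1}>0$, then $u_{i-1}=0$, and the second consequence gives $g_i=z_i$.

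*Step 2: the range of positive weights.* If all weights in $[1,T]$ vanish, then $\varphi=0$. Otherwise, let $t_-$ and $t_+$ be the first and last control points in $[1,T]$ with positive weight. Let $I\subseteq\{1,\dots,R\}$ be the smallest interval, possibly empty, that contains every $i\ge1$ with $t_-+3h\le k_i\le t_+-3h$. A route never falls back by more than $h$, so

$$t_-+2h\le k_i\le t_+-2h\qquad(i\in I).\tag{15}$$

If $k_i\notin[t_--h,t_++h]$, then $z_{i-1}=0$ and $g_{i-1}-g_i\le0$. For every other $i\notin I$, the point $k_i$ lies in one of two intervals of length $4h$. Thus the indices outside $I$ contribute at most $2\nu h\Delta$ to (14). We may now assume that $I$ is nonempty.

*Step 3: propagation.* Put $H=\lceil2T/h\rceil$, and let $r,i\in I$ with $r\le i-H$. We claim that

$$w_r=1\quad\text{whenever}\quad u_i=1,\ \text{ or }\ w_i=1\text{ and }i\equiv r\!\!\pmod2.\tag{16}$$

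Take $t=t_+$ if $r$ is odd, and $t=t_-$ if $r$ is even. By (15), for $s\in I$,

$$e_s(t)=\begin{cases}j_s+\delta|t-k_s|&\text{if }s\equiv r,\\ j_s-\delta|t-k_s|&\text{otherwise.}\end{cases}$$

Both expressions on the right increase strictly with $s$, since $j_s-j_{s-1}=\delta h+1$.

Put $x=j_i+u_i-\delta|t-k_i|\le n$. Either hypothesis of (16) gives $q_i(k_i)\ge j_i+u_i$, and hence $q_i(t)\ge x$. Also $e_r(t)\le x$, because $j_i-j_r\ge2\delta T$.

For $r\le s\le i$, define $y_s=\min\{x,e_s(t)\}$ if $s\equiv r$, and $y_s=y_{s-1}$ otherwise. This sequence is nondecreasing. For $s>r$, the pair $(y_{s-1},t)$ lies outside lane $s$, as we now check.

*Case 1: $s\equiv r$.* Here $y_{s-1}=y_{s-2}\le e_{s-2}(t)$.

*Case 2: $s\not\equiv r$.* By (15), $e_{s-1}(t)-e_s(t)\ge4\delta h-(\delta h+1)>0$. Moreover $x>e_s(t)$. For $s<i$ this follows from strict monotonicity, and for $s=i$ the hypothesis forces $u_i=1$. So $y_{s-1}>e_s(t)$.

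Suppose that $w_r=0$. Then $q_r(t)<e_r(t)=y_r$ by (2). If $q_{s-1}(t)<y_{s-1}$, then $y_{s-1}$ is a column of the field, and (1) gives $p_s(t)<y_{s-1}$. Since $z^t>0$, this column must be closed in row $s$ at $t$. Hence $q_s(t)<y_{s-1}\le y_s$. By induction $q_i(t)<y_i\le x$, which is a contradiction. This proves (16).

*Step 4: summation.* Fix a parity. Let $i^*$ be the last index in $I$ that either has $u_{i^*}=1$, or has this parity and $w_{i^*}=1$. If there is none, put $i^*=\min I-1$. Consider the indices $i\in I$ of this parity.

- If $i\le i^*-H$, then $w_i=1$ by (16), so $i$ does not occur in the last sum of (14).
- If $i\ge i^*+2$, then $w_i=u_{i-1}=u_i=0$, so its term equals $-d_i$. These terms total at most $\Gamma(z)$.
- At most $H+1$ indices remain, and each contributes at most $h\Delta$.

Adding the two parities and the bound of Step 2 gives

$$\varphi\le1+2\Gamma(z)+h\Delta(2\nu+2H+2)\le1+2\Gamma(z)+h\Delta(2\nu+4T/h+4).\qquad\square$$
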